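# Separating Common Trends of Equal Memory: A Sharp Threshold under Diminishing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ammon, Hartl and Tschernig (2026) show that principal components estimate fractionally integrated factors up to a rotation, even when the nonstationary factors are scaled to have bounded sample variance. Their factors are independent, so non-Gaussian innovations ought to identify the rotation. We determine when they do. Consider a group of factors with memory $d>1/2$ whose i.i.d. innovations have smooth densities and first depart from normality in the cumulant of order $r\ge3$. Let all memories be nonnegative, let the errors be short-memory linear processes containing Gaussian white noise, and let $N=o(\min\{T,T^{2d-1}\})$. Suppose the short-run filters in the group coincide or $r\le 1+4\min\{1,d\}$. Then the individual loading directions, net of less persistent factors, are consistently estimable if and only if $N\gg T^{2d(r-2)/(r-1)-1}$. For random walks with symmetric, fat-tailed innovations this reads $N\gg T^{1/3}$. For $d\ge2$ it never holds. The lower bound applies when only one angle is unknown. The matching estimator uses $d$, $r$ and the group sizes. Below the threshold, the panel is asymptotically indistinguishable from one in which the group is Gaussian.

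**JEL-Classification.** C32, C38, C55

## 1 Introduction

Users of factor models seldom stop at the factor space. They read one factor as common warming and another as a regional contrast, or one as a productivity trend and another as a nominal trend. Such readings require individual factors, whereas principal components deliver unknown linear combinations.

Ammon, Hartl and Tschernig (2026), henceforth AHT, study the model
$$y_t=\Lambda x_t+u_t,\qquad t=1,\dots,T,$$
with $N$ series and fractionally integrated factors. In their diminishing-signal regime every factor has a sample variance of order one. They prove that principal components estimate $Hx_t$, for a random matrix $H$, with average squared error $O_p(N^{-1})$ (their Theorem 3.3). We ask whether $H$ can be removed from this result.

The hard case is a group of factors with the same memory $d$. AHT assume independent innovations, and independent non-Gaussian sources are identified up to order and scale (Comon, 1994). Under diminishing signals, however, single innovations are buried in noise. Only their long averages are visible, and these are nearly Gaussian.

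Let $r\geq 3$ be the order of the first nonzero cumulant of the innovations beyond the variance, and put
$$N^*=T^{2d\frac{r-2}{r-1}-1},\qquad \delta=(N^*/N)^{(r-1)/(4d)}.\tag{1}$$
We obtain three results for i.i.d. innovations, pervasive loadings, nonnegative memories and $N=o(\min\{T,T^{2d-1}\})$.

First, no estimator locates the individual loadings or factor paths with error of smaller order than $\min\{1,\delta\}$. This requires smooth innovation densities and a Gaussian white-noise component in the errors. It allows different short-run filters if $r\le1+4\min\{1,d\}$, and needs equal filters otherwise. In particular, $H$ cannot be removed unless $N/N^*\to\infty$.

Second, this threshold is attained. With short-memory linear errors and known $d$, $r$ and group sizes, a band-pass cumulant estimator is consistent whenever $N/N^*\to\infty$. It recovers the loading directions net of less persistent factors, and the factor paths themselves if the group is the most persistent one. Its rate is $\delta$, hence minimax, if $d\ge1$ and all other nonstationary memories are at least $1/2$ away from $d$.

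Third, under the same conditions on densities and errors, $N^*$ is the threshold for Gaussian equivalence. Making the innovations of the group Gaussian changes the law of the panel by a total variation distance that tends to zero if $N/N^*\to0$ and to one if $N/N^*\to\infty$.

Section 2 sets out the model, related work, the assumptions and the estimator. Section 3 states the results and Section 4 concludes. All proofs are in the appendix.

## 2 A factor model with a group of equal memory

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $T\to\infty$ with $N=N(T)$. Constants $c,C>0$ do not depend on $N$ or $T$. A random matrix is *well-conditioned* if its singular values are bounded away from zero and infinity in probability. A *monomial* matrix has exactly one nonzero entry in each row and column.

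### 2.1 Fractional factors and the estimation target

The number $s$ of factors is fixed. As in the diminishing-signal regime of AHT,
$$x_{i,t}=\sigma_i\{\psi_i(L)(1-L)^{-d_i}\}_+\eta_{i,t},\qquad \sigma_i=\begin{cases}T^{1/2-d_i},&d_i>1/2,\\ 1,&d_i<1/2,\end{cases}$$
where the subscript $+$ discards inputs dated $t\le0$.

Fix $d>1/2$ and suppose that $G=\{i:d_i=d\}$ has $g\ge2$ members, two of which we label 1 and 2. The sets $G_+$ and $G_-$ contain the factors with larger and smaller memory. Let $b$ be the distance from $d$ to the nearest other memory above $1/2$, with $b=\infty$ if there is none.

Let $\Lambda_G$ collect the loading vectors $\lambda_i$, $i\in G$, and let $M$ project onto the orthogonal complement of the loadings in $G_-$. Our target is the set of column directions of $M\Lambda_G$, which equals $\Lambda_G$ if $G_-$ is empty. For matrices with $g$ nonzero columns, the loss is the pseudometric
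$$\operatorname{dist}(A,B)=\min_{\text{permutations }\pi}\ \max_i\ \sin\angle(A_i,B_{\pi(i)}).$$

Two scales recur:
$$m=(T^{2d-1}/N)^{1/(2d)},\qquad K=T/m=(NT)^{1/(2d)}.$$
In these terms $\delta^2=m^{r-1}/T$. Heuristically, $m$ is the horizon at which the trends emerge from the noise left after cross-sectional averaging. The data then contain $K$ aggregates of $m$ innovations each. Their $r$th cumulant is of order $m^{-(r-2)/2}$, and $\delta$ is the ratio of the sampling error $K^{-1/2}$ to this cumulant.

### 2.2 Relation to existing results

**Nonstationary and weak factors.** AHT separate factors of different memory under standard signals. Under diminishing signals they recover only the full factor space. Barigozzi and Trapani (2018) count nonstationary factors, and Lyu and Yuan (2025) use temporal weights to estimate weak factors. These papers do not resolve the rotation within a group.

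**Independent components.** Higher cumulants identify noisy factor models (Bonhomme and Robin, 2009) and structural autoregressions (Gouriéroux, Monfort and Renne, 2017). Distinct autocorrelations can play the same role (Belouchrani et al., 1997). Auddy and Yuan (2023) derive minimax rates in growing dimension, and Xiao et al. (2026) bound the error for a rotation in an overcomplete model.

The closest lower-bound work we know is Sokol, Maathuis and Falkeborg (2014), where i.i.d. sources drift toward a Gaussian law. Here the innovation law is fixed, and memory and noise create the near-Gaussianity. Gong et al. (2017) study identification from temporally aggregated non-Gaussian series. We are not aware of an earlier threshold or minimax rate for separating noisy integrated sources.

**Information in the central limit theorem.** Johnson and Barron (2004), Artstein et al. (2004) and Bobkov, Chistyakov and Götze (2014) give rates for scalar sums. Deng, Wang and Xu (2026) and arXiv:2612.22618 treat sums of random vectors.

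We need a general projection of growing rank. For a rank-$K$ low-pass projection of $T$ variables with a spectral gap, Theorem 3 of Bubeck and Ganguly (2018) bounds the relative entropy by order $K^3/T$. Under different regularity conditions, our Lemma B.1 gives $K^{r-1}/T^{r-2}$. Its proof combines higher-order Stein kernels (Fathi, 2021) with the freedom, exploited by Artstein et al. (2004), to differentiate along any direction with the same projection.

### 2.3 Assumptions

Fix an integer $r\ge3$.

**Assumption 1 (Factors, loadings and panel size).**

(i) $d_i\ge0$ and $d_i\ne1/2$. The filters are fixed, with $\sum_j(1+j)^2|\psi_{i,j}|<\infty$, $\psi_{i,0}\neq0$ and $\psi_i(1)=1$.

(ii) The $\eta_{i,t}$ are i.i.d. over $t$, independent across $i$ and independent of $u$. Their laws are fixed, with mean zero, variance one and a finite absolute moment of order $2r+1$. If $1/2<d_i\le3/4$, some even moment of order above $2/(2d_i-1)$ is also finite.

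(iii) The entries of $\Lambda$ are bounded, and the eigenvalues of $\Lambda^\top\Lambda/N$ lie in $[c,C]$.

(iv) $N\to\infty$, $N=o(T)$ and $N=o(T^{2d-1})$.

The condition $\psi_i(1)=1$ fixes the scale. Part (iv) gives $m,K\to\infty$. It is the range in which fractional differencing loses the group (AHT, Corollary 4).

We use one result of AHT, their Lemma C.1: under (i) and (ii), $T^{-1}\sum_tx_tx_t^\top$ is well-conditioned.

**Assumption 2 (Innovations of the group).** For each $i\in G$:

(i) The cumulants of $\eta_{i,t}$ of orders $3,\dots,r-1$ vanish.

(ii) Its density $f_i$ is positive, of class $C^{r-1}$ and monotone in each tail, and $\int (f_i^{(j)})^2/f_i<\infty$ for $j\le r-1$.

(iii) Its $r$th cumulant $\kappa_{r,i}$ is nonzero.

Part (i) is vacuous for $r=3$. Skewed finite Gaussian mixtures satisfy the assumption with $r=3$. The logistic law and Student laws with more than nine degrees of freedom satisfy it, and Assumption 1's moment of order $2r+1$, with $r=4$.

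**Assumption 3 (Idiosyncratic errors).**

(i) $u_t=\sum_{j\ge0}C_j\varepsilon_{t-j}$. The vectors $\varepsilon_t$ are i.i.d., with independent standardized coordinates whose $2r$th moments are uniformly bounded. We have $\sum_j(\|C_j\|+\|C_j\|_{\rm col})\le C$, where $\|\cdot\|_{\rm col}$ is the largest absolute column sum, and $\|T^{-1}\sum_tu_tu_t^\top\|=O_p(1)$.

(ii) For a fixed $\tau>0$, $u$ is distributed as the sum of i.i.d. $\mathcal N(0,\tau^2I_N)$ noise and an independent process.

Part (ii) serves the lower bound and part (i) the upper bound. Gaussian white noise satisfies both, as well as AHT's conditions on the errors.

### 2.4 A band-pass cumulant estimator

The estimator uses $d$, $r$, $s$, $g$ and $|G_+|$.

1. Let $\hat V$ contain the $s$ leading orthonormal eigenvectors of $\sum_ty_ty_t^\top$.
2. With $\varrho=1-1/m$, compute $\tilde y_t=a_+(L)y_t$, where $a(z)=m^{-3/2}(1-z)^d(1-\varrho z)^{-d-2}$. All sample moments below use $T/2<t\le T$.
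3. Let $W$ contain orthonormal eigenvectors for the $g+|G_+|$ *smallest* eigenvalues of the sample covariance matrix of $\hat V^\top\tilde y_t$.
4. Let $\hat{\mathcal K}$ be $m^{(r-2)/2}$ times the $r$th cumulant tensor of the empirical distribution of $W^\top\hat V^\top\tilde y_t$. Draw independent standard Gaussian vectors $\nu_1,\nu_2$ and form the matrices $S_j=\hat{\mathcal K}(\cdot,\cdot,\nu_j,\dots,\nu_j)$.
5. Let $O$ contain $g$ orthonormal eigenvectors of $S_2$ with the largest absolute eigenvalues. Let $\hat v_1,\dots,\hat v_g$ be the eigenvectors of $(O^\top S_1O)(O^\top S_2O)^{-1}$, chosen arbitrarily if no real eigenbasis exists.

The columns of $\hat\Lambda_G$ are the vectors $\hat VWO\hat v_i$, scaled to length $\sqrt N$. The factor estimate is $\hat x_t=(\hat\Lambda_G^\top\hat\Lambda_G)^{-1}\hat\Lambda_G^\top y_t$.

Step 3 keeps the smallest eigenvalues because, at horizon $m$, the less persistent factors are the stronger ones. Step 5 is Jennrich's algorithm (see Leurgans, Ross and Abel, 1993).

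## 3 Asymptotic theory for separating the factors

We first give the lower bound, then show that the estimator attains it, and finally compare the panel with its Gaussian counterpart.

### 3.1 The lower bound

Let $R_\alpha$ rotate coordinates 1 and 2 of $\mathbb R^g$ through the angle $\alpha$, and set $\Lambda_G^\alpha=\Lambda_GR_\alpha$. Write $P_\alpha$ for the joint law of the panel and the paths of all factors outside $G$ when $\Lambda_G^\alpha$ replaces $\Lambda_G$. Estimators may use these paths and every feature of the model except the angle. We impose
$$\psi_1=\psi_2\qquad\text{or}\qquad r\le1+4\min\{1,d\}.\tag{2}$$
This places no restriction on the filters if $r=3$, or if $r=4$ and $d\ge3/4$.

**Theorem 3.1 (Lower bound).** *Suppose Assumptions 1, 2(i)–(ii) and 3(ii) and condition (2) hold. There are $c_1,c_2>0$ such that, with $\alpha_T=c_1\min\{1,\delta\}$, every estimator $\hat B$ satisfies, for all large $T$,*
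$$\max_{\alpha\in\{0,\alpha_T\}}P_\alpha\Big(\operatorname{dist}(\hat B,M\Lambda_G^\alpha)\ge c_2\min\{1,\delta\}\Big)\ge\frac14 .$$
*The same holds with $M$ replaced by $I_N$.*

**Corollary 1 (The rotation cannot be removed).** *Suppose in addition that Assumption 3(i) holds. There is no estimator $\tilde x_t$ that, under each of $P_0$ and $P_{\alpha_T}$, satisfies*
$$\frac1T\sum_{t=1}^T|\tilde x_t-Dx_{G,t}|^2=o_p(\min\{1,\delta^2\})$$
*for some well-conditioned random monomial matrix $D$. This remains true along every subsequence.*

Appendix B.1 contains both proofs. The bound holds at every admissible choice of innovation laws and loadings. For $d\ge2$, taking $r=3$ gives $N^*\ge T$ and $\delta\to\infty$. The rotation in AHT's theorem is then unavoidable for all smooth innovation laws covered by the assumptions, however skewed, and for all short-run filters.

### 3.2 Attaining the bound

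**Theorem 3.2 (Upper bound).** *Suppose Assumptions 1, 2(iii) and 3(i) hold and $\delta\to0$. Put $\bar\delta=\delta+N^{-1/2}+K^{-b}$. Then*
$$\operatorname{dist}(\hat\Lambda_G,M\Lambda_G)=O_p(\bar\delta).$$
*If $G_+$ is empty, there is a well-conditioned monomial matrix $D$ with $T^{-1}\sum_t|\hat x_t-Dx_{G,t}|^2=O_p(\bar\delta^2)$.*

The proof is in Appendix B.1. We always have $K^{-1/2}\le\delta$, and $N\delta^2\ge Nm^2/T=(NT)^{1-1/d}$. Hence $\bar\delta\le3\delta$ if $d\ge1$ and $b\ge1/2$. Combining the preceding results gives the following characterization.

**Corollary 2 (Sharp threshold).** *Under Assumptions 1–3 and condition (2), an estimator of the column directions of $M\Lambda_G$ that is consistent for all admissible loading sequences exists if and only if $N/N^*\to\infty$. If $G_+$ is empty, the same is true of the factor paths up to order and scale. If $N/N^*\to\infty$, $d\ge1$ and $b\ge1/2$, the minimax rate in these problems is $\delta$.*

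Table 1 evaluates the threshold.

| Memory $d$ | Skewed innovations ($r=3$) | Zero skewness, nonzero excess kurtosis ($r=4$) |
|---|---|---|
| $3/4$ | $N\to\infty$ | $N\to\infty$ |
| $1$ | $N\to\infty$ | $N\gg T^{1/3}$ |
| $5/4$ | $N\gg T^{1/4}$ | $N\gg T^{2/3}$ |
| $3/2$ | $N\gg T^{1/2}$ | impossible |
| $2$ | impossible | impossible |

*Table 1. Necessary and sufficient panel width, within the range of Assumption 1(iv).*

Consider random-walk trends with no other nonstationary factors. If $r=3$, then $\delta^2=N^{-1}$, so the rotation can be removed without losing AHT's rate. If $r=4$, the best squared error above the threshold is $T^{1/2}N^{-3/2}$, which is of larger order than $N^{-1}$.

### 3.3 Gaussian equivalence

Let $P^{\rm N}$ be obtained from $P_0$ by making the innovations in $G$ standard normal.

**Theorem 3.3 (Gaussian equivalence).** *Under Assumptions 1, 2(i)–(ii) and 3(ii), the Kullback–Leibler divergence satisfies $\operatorname{KL}(P_0\,\|\,P^{\rm N})\le C\delta^{-2}$. Under Assumptions 1, 2(iii) and 3(i), the total variation distance between $P_0$ and $P^{\rm N}$ tends to one if $\delta\to0$.*

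Appendix B.1 gives the proof, which does not need condition (2). By Pinsker's inequality, when $N/N^*\to0$ every test or confidence set has the same asymptotic error probabilities as it would have with a Gaussian group.

## 4 Conclusion

Under diminishing signals, the factor space is estimable in every growing panel covered by AHT. Under our assumptions, individual trends of equal memory are estimable only in panels wider than $N^*$. This width depends on the innovations only through the order of their first non-Gaussian cumulant.

Some cases are not settled here. Our estimator takes the memory and the group sizes as known. The bounds give the same consistency threshold, but need not give the same rate, when $d<1$ or $b<1/2$. The lower bound excludes discrete innovations. When condition (2) fails, differences in short-run dynamics may carry more information than the cumulants.

## Appendix A. Notation and definitions

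We identify a power series $\gamma(z)$ with its coefficient sequence and write $\|\gamma\|_p$ for its $\ell^p$ norm. The $T\times T$ lower triangular Toeplitz matrix with these coefficients is $\mathcal T(\gamma)$. Then $\mathcal T(\gamma\gamma')=\mathcal T(\gamma)\mathcal T(\gamma')$, and $\|\mathcal T(\gamma)\|\le\sup_{|z|=1}|\gamma(z)|$ for summable $\gamma$. Coordinate vectors are denoted $\mathbf e_t$.

For $\beta\ge0$ define
$$n_\beta(z)=m^{-\beta}(1-\varrho z)^{-\beta},\qquad w(z)=z\,n_1(z).$$
Thus $1-w=(1-z)/(1-\varrho z)$ and $a=m^{1/2}n_2(1-w)^d$. For $\beta>0$, let $j_\beta$ be $T^{-\beta}(1-z)^{-\beta}$ with the coefficients at lags $\ge T$ set to zero.

A sequence $\gamma$ is *tame* if $\|\gamma\|_1+\sup_\ell\ell|\gamma_\ell|\le C$. By Assumption 1(i), each filter can be written as
$$\psi=1+(1-z)\psi^{[1]},\qquad \psi^{[1]}=\mu+(1-z)\psi^{[2]},$$
with a constant $\mu$ and absolutely summable $\psi^{[1]},\psi^{[2]}$.

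For an isotropic vector $S$ with density $q$, let $\mathcal J(S)=\mathrm E|\nabla\log q(S)+S|^2$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{KL}(S\,\|\,\mathcal N(0,I))\le\mathcal J(S)/2$.

## Appendix B. Proofs and auxiliary results

### B.1 Proofs of the main results

#### A reduction

Choose a constant $c_0>0$ with $c_0^2\|\Lambda_G\|^2/N\le\tau^2$. The white noise in Assumption 3(ii) is then the sum of $c_0N^{-1/2}\Lambda_G\epsilon_t$, with $\epsilon_t\sim\mathcal N(0,I_g)$, and an independent Gaussian remainder. Hence $y_t$ equals $c_0N^{-1/2}\Lambda_GZ_t$ plus terms independent of $Z$, where $Z_t=c_0^{-1}\sqrt N x_{G,t}+\epsilon_t$.

Since $\sqrt N\,T^{1/2-d}=m^{-d}$, the $g$ coordinate paths of $Z$ are the independent vectors
$$Z_i=A\Psi_i\eta_i+\epsilon_i\in\mathbb R^T,\qquad A=c_0^{-1}m^{-d}\mathcal T((1-z)^{-d}),\quad\Psi_i=\mathcal T(\psi_i).$$
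The law of $\epsilon_t$ is rotation invariant. Therefore a single Markov kernel maps the law of $(R_\alpha Z_t)_{t\le T}$ to $P_\alpha$ for every $\alpha$. The same kernel maps the Gaussian version of $Z$ to $P^{\rm N}$.

Let $\Sigma_i=I+A\Psi_i\Psi_i^\top A^\top$ be the covariance matrix of $Z_i$. The matrix $\Sigma_i^{-1/2}[A\Psi_i,\ I]$ has orthonormal rows. Lemmas B.1 and B.3(a) give
$$\mathcal J(\Sigma_i^{-1/2}Z_i)\le CTm^{-(r-1)}=C\delta^{-2}.\tag{3}$$

#### Proof of Theorem 3.1

The density $p_i$ of $Z_i$ is a Gaussian convolution, so it is smooth and positive. Write $-\nabla\log p_i(z)=\Sigma_i^{-1}z+\varphi_i(z)$. By (3),
$$\mathrm E\,\varphi_i(Z_i)^\top\Sigma_i\varphi_i(Z_i)\le C\delta^{-2}.$$

Let $p^\alpha$ be the density of the rotated pair $(Z_1,Z_2)$. Rotations preserve Lebesgue measure, so the Fisher information $\mathcal I$ of this family does not depend on $\alpha$. Up to sign, the score at zero is
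$$Z_2^\top(\Sigma_1^{-1}-\Sigma_2^{-1})Z_1+Z_2^\top\varphi_1(Z_1)-Z_1^\top\varphi_2(Z_2).$$
Since $Z_1$ and $Z_2$ are independent,
$$\mathcal I/3\le\|\Sigma_2^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\|_F^2+\mathrm E\,\varphi_1^\top\Sigma_2\varphi_1+\mathrm E\,\varphi_2^\top\Sigma_1\varphi_2 .$$

By Lemma B.3(b), $\Sigma_1$ and $\Sigma_2$ lie between $\Sigma_*/2$ and $2\Sigma_*$ for large $T$, where $\Sigma_*=I+AA^\top$. The last two terms are thus $O(\delta^{-2})$. The first term is zero if $\psi_1=\psi_2$. Otherwise the same lemma bounds it by $C(Tm^{-4\min\{1,d\}}+m^{-2})$. Under (2) we conclude that $\mathcal I\le C(1+\delta^{-2})$.

The reduction and the Cauchy–Schwarz inequality now give
$$\operatorname{TV}(P_\alpha,P_0)\le\big\|\sqrt{p^\alpha}-\sqrt{p^0}\big\|_{L^2}\le\tfrac12|\alpha|\sqrt{\mathcal I}.$$
This is at most $1/2$ at $\alpha=\alpha_T$ if $c_1\le\pi/4$ is small enough.

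The singular values of $N^{-1/2}M\Lambda_G$ lie in $[c,C]$ by Assumption 1(iii). For $0\le\alpha\le\pi/4$, the vector $M(\lambda_1\cos\alpha+\lambda_2\sin\alpha)$ therefore makes an angle of at least $c\alpha$ with each line $\mathbb RM\lambda_i$, $i\in G$. Hence $\operatorname{dist}(M\Lambda_G^{\alpha_T},M\Lambda_G)\ge2c_2\min\{1,\delta\}$ for some $c_2>0$.

The events that $\hat B$ lies strictly within $c_2\min\{1,\delta\}$ of the two targets are disjoint. The two error probabilities thus sum to at least $1-\operatorname{TV}\ge1/2$. The argument is unchanged for $M=I_N$. ∎

#### Proof of Corollary 1

Suppose such an estimator exists, and work under either law. Subtracting the factors outside $G$, we observe the $N\times T$ matrix $Y_G=\Lambda_G^\alpha X+U$, where $X$ holds the paths in $G$. Write $\tilde X=DX+E$, so that $e=\|E\|/\sqrt T=o_p(\min\{1,\delta\})$.

The regression estimator $\hat B=Y_G\tilde X^\top(\tilde X\tilde X^\top)^{-1}$ satisfies
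$$\hat B-\Lambda_G^\alpha D^{-1}=(-\Lambda_G^\alpha D^{-1}E\tilde X^\top+UX^\top D^\top+UE^\top)(\tilde X\tilde X^\top)^{-1}.$$
Here $\tilde X\tilde X^\top/T$ is well-conditioned and $\|U\|=O_p(\sqrt T)$. The errors have uniformly bounded spectral densities, so conditioning on $X$ gives $\|UX^\top\|_F=O_p(\sqrt{NT})$.

It follows that $\operatorname{dist}(\hat B,\Lambda_G^\alpha)=O_p(e+T^{-1/2})$. Since $T^{-1/2}=o(\min\{1,\delta\})$, this contradicts Theorem 3.1 with $M=I_N$. ∎

#### Proof of Theorem 3.2

*Step 1: Principal components.* Put $Q=\Lambda(\Lambda^\top\Lambda)^{-1/2}$, and let $Y$ and $U$ be the data and error matrices. We have $\|U\|=O_p(\sqrt T)$. By AHT's Lemma C.1 and Weyl's inequality, the $s$th singular value of $Y$ is at least of order $\sqrt{NT}$ in probability. Since $(I-QQ^\top)Y=(I-QQ^\top)U$, the singular value decomposition of $Y$ gives
$$\|(I-QQ^\top)\hat V\|=O_p(N^{-1/2}).\tag{4}$$
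Thus $H=N^{-1/2}\hat V^\top\Lambda$ is well-conditioned. The rows of $Q$ have length $O(N^{-1/2})$, so the largest entry of $\hat V$ is $O_p(N^{-1/2})$.

*Step 2: The filtered panel.* Let $\tilde u_t=a_+(L)u_t$. Multiplying out the filters yields
$$\hat V^\top\tilde y_t=H\Theta\zeta_t+\hat V^\top\tilde u_t,\qquad \zeta_{i,t}=h_{i,+}(L)\eta_{i,t},\qquad h_i=m^{1/2}n_2\gamma_i,$$
where $\Theta=\operatorname{diag}(\theta_i)$ and

- for $i\in G$: $\gamma_i=\psi_in_d$ and $\theta_i=1$;
- for $i\in G_+$: $\gamma_i=\psi_in_d\,j_{d_i-d}$ and $\theta_i=1$;
- for $i\in G_-$: $\gamma_i=\psi_in_{d_i}(1-w)^{d-d_i}$ and $\theta_i=\sqrt N\sigma_im^{d_i}$.

For $i\in G_-$, we have $\theta_i=K^{d-d_i}$ if $d_i>1/2$, and $\theta_i\ge\sqrt N$ otherwise. Consequently $\varsigma=K^{-1/2}+\max_{i\in G_-}\theta_i^{-1}\le\bar\delta$.

Every $\gamma_i$ is tame by Lemma B.2. By (4), $\hat V^\top\tilde u_t$ is the image of $(Q^\top\tilde u_t,N^{-1/2}\tilde u_t)$ under a linear map of norm $O_p(1)$. Lemma B.4 therefore applies.

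*Step 3: The less persistent factors.* Put $F=G\cup G_+$ and let the subscript $-$ refer to $G_-$. The matrix in step 3 of the estimator is $\hat\Gamma=H\Theta\bar\Gamma\Theta H^\top$, where $\bar\Gamma$ is the sample covariance matrix of $\zeta_t+\Theta^{-1}H^{-1}\hat V^\top\tilde u_t$. By Lemma B.4 and independence,
$$\bar\Gamma_{FF}=O_p(1),\qquad\bar\Gamma_{-F}=O_p(\varsigma),\qquad\bar\Gamma_{--}=\operatorname{diag}(\|h_i\|_2^2)+o_p(1).$$
For $i\in G_-$ and $1/m\le\vartheta\le2/m$, each of $\psi_i$, $n_1$ and $1-w$ has modulus at least $c$ at $e^{\mathrm i\vartheta}$. So $|h_i(e^{\mathrm i\vartheta})|\ge c\sqrt m$ there, and Parseval's identity gives $\|h_i\|_2\ge c$.

The vectors $v$ for which $H^\top v$ is supported on $F$ form a subspace of dimension $|F|$, on which the quadratic form of $\hat\Gamma$ is $O_p(1)$. Thus the $|F|$ smallest eigenvalues are $O_p(1)$, and $\hat\Gamma W=O_p(1)$.

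With $B=H^\top W$, this reads $\Theta\bar\Gamma\Theta B=O_p(1)$. The rows in $G_-$ give $\bar\Gamma_{-F}B_F+\bar\Gamma_{--}\Theta_-B_-=O_p(\varsigma)$, whence
$$\Theta_-B_-=O_p(\varsigma).\tag{5}$$
Since $B$ is well-conditioned, so is $B_F$. Let $\beta_i=B^\top\mathbf e_i$.

*Step 4: The cumulant tensor.* We have $W^\top\hat V^\top\tilde y_t=\sum_i\theta_i\beta_i\zeta_{i,t}+W^\top\hat V^\top\tilde u_t$, with $\theta_i\beta_i=O_p(1)$. Cumulants add over independent terms, and $m^{(r-2)/2}K^{-1/2}=\delta$. Lemma B.4 therefore gives
$$\hat{\mathcal K}=\sum_{i=1}^s\omega_i(\theta_i\beta_i)^{\otimes r}+\mathcal R+O_p(\delta),\qquad \omega_i=m^{(r-2)/2}\kappa_{r,i}\sum_{\ell<T/2}h_{i,\ell}^r .$$
Here $\mathcal R$ is the scaled population cumulant of the filtered errors, evaluated at the columns of $\hat VW$. Lemma B.2(c) gives $|\omega_i|\le C\|h_i\|_2^2\le C$. We treat the four contributions in turn.

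The factors in $G_-$ contribute $O_p(\varsigma^r)$ by (5).

For $i\in G_+$, split $j_{d_i-d}$ at lag $\sqrt{mT}$. The head has $\ell^1$ norm at most $CK^{-b/2}$. By tameness, the tail has $\ell^2$ norm at most $C(mT)^{-1/4}$. Young's inequality and Lemma B.2(c) give $\|h_i\|_2\le C(K^{-b/2}+K^{-1/4})$. Hence $\omega_i=O(\bar\delta)$.

For the errors, let $\tilde C_\ell=\sum_{k<T/2}a_kC_{\ell-k}$, with $C_j=0$ for $j<0$. For a unit vector $v$,
$$\sum_\ell|\tilde C_\ell^\top v|^2\le C,\qquad\max_\ell|\tilde C_\ell^\top v|_\infty\le Cm^{-1/2}|v|_\infty.$$
An entry of $\mathcal R$ equals $m^{(r-2)/2}\sum_{\ell,l}\kappa_r(\varepsilon_{l,t})\prod_{k=1}^r(\tilde C_\ell^\top v_k)_l$, where the $v_k$ are columns of $\hat VW$. Bound $r-2$ factors by their maxima and the remaining two by Cauchy–Schwarz. Step 1 then yields $\mathcal R=O_p(N^{-(r-2)/2})$.

For $i\in G$, we have $h_i=\psi_i\bar h$ with $\bar h=m^{1/2}n_{d+2}$. The identity $(1-z)n_{d+2}=m^{-1}(1-w)n_{d+1}$ implies $\|h_i-\bar h\|_2\le C/m$. Replacing $h_i$ by $\bar h$ thus changes $\omega_i$ by $O(1/m)$. The coefficients of $\bar h$ are positive, and they exceed $cm^{-1/2}$ for $m\le\ell\le2m$. Assumption 2(iii) therefore gives $|\omega_i|\ge c$ for large $T$.

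Altogether,
$$\hat{\mathcal K}=\sum_{i\in G}\omega_i\beta_i^{\otimes r}+O_p(\bar\delta).\tag{6}$$

*Step 5: Decomposing the tensor.* Let $\beta$ have columns $\beta_i$, $i\in G$. It is well-conditioned, and by (6),
$$S_j=\beta\operatorname{diag}\big(\omega_i(\beta_i^\top\nu_j)^{r-2}\big)\beta^\top+O_p(\bar\delta).$$
Given the data, $\beta^\top\nu_1$ and $\beta^\top\nu_2$ are independent Gaussian vectors with covariance $\beta^\top\beta$. So the numbers $|\beta_i^\top\nu_2|$ are bounded away from zero in probability. Likewise the ratios $\mu_i=(\beta_i^\top\nu_1/\beta_i^\top\nu_2)^{r-2}$ are $O_p(1)$, and their pairwise distances are bounded away from zero in probability.

Weyl's inequality gives $(I-OO^\top)S_2=O_p(\bar\delta)$, and therefore $(I-OO^\top)\beta=O_p(\bar\delta)$. Thus $\tilde\beta=O^\top\beta$ is well-conditioned and
$$\tilde\beta^{-1}(O^\top S_1O)(O^\top S_2O)^{-1}\tilde\beta=\operatorname{diag}(\mu_i)+O_p(\bar\delta).$$
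By Gershgorin's theorem, the eigenvalues are real and simple with probability tending to one. The eigenvector equations then show that the eigenvectors are $\mathbf e_i+O_p(\bar\delta)$. Up to order and scale, the columns of $\hat\Lambda_G$ are therefore
$$\hat VW\beta_i+O_p(\bar\delta)=N^{-1/2}\hat\Pi\lambda_i+O_p(\bar\delta),\qquad\hat\Pi=\hat VWW^\top\hat V^\top .$$

The projector $\Pi=QQ^\top-(I-M)$ has the same rank as $\hat\Pi$, and $\Pi\lambda_i=M\lambda_i$. Since $B_-=N^{-1/2}\Lambda_-^\top\hat VW$, (4) and (5) give
$$\|\hat\Pi-\Pi\|=\|(I-\Pi)\hat VW\|=O_p(\bar\delta).$$
This proves the first claim.

*Step 6: Factor paths.* By Step 5, $\hat\Lambda_G=M\Lambda_GD^{-1}+O_p(\sqrt N\bar\delta)$ for a well-conditioned monomial matrix $D$. If $G_+$ is empty, $M$ annihilates all loadings outside $G$. Hence
$$(\hat\Lambda_G^\top\hat\Lambda_G)^{-1}\hat\Lambda_G^\top\Lambda x_t=Dx_{G,t}+E x_t,\qquad\|E\|=O_p(\bar\delta).$$
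The factors have average square $O_p(1)$, and the errors contribute an average square of $O_p(N^{-1})$. ∎

#### Proof of Theorem 3.3

The logarithmic Sobolev inequality and (3) give $\operatorname{KL}(Z_i\,\|\,\mathcal N(0,\Sigma_i))\le C\delta^{-2}$. Summing over $i\in G$ and applying the Markov kernel proves the first claim.

Now let $\delta\to0$. Expansion (6) also holds under $P^{\rm N}$, where $\omega_i=0$ for $i\in G$. Thus $\|\hat{\mathcal K}\|_F=O_p(\bar\delta)$ under $P^{\rm N}$, while it is bounded away from zero in probability under $P_0$. The event $\{\|\hat{\mathcal K}\|_F>\bar\delta^{1/2}\}$ separates the two laws. ∎

### B.2 Auxiliary lemmas

**Lemma B.1 (Fisher information of a projection).** *Let $X$ have independent coordinates. Suppose each is either standard normal or has a fixed standardized density $f$ that satisfies Assumption 2(i)–(ii) and has a finite absolute moment of order $2r+1$. Let $V$ have orthonormal rows, and denote its columns by $v_t$. Then*
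$$\mathcal J(VX)\le C\sum_{t:\,X_t\text{ non-Gaussian}}|v_t|^{2(r-1)},$$
*where $C$ depends only on $f$ and $r$.*

*Proof.* Put $k=r-1$ and $S=VX$. Let $f_t$ be the density of $X_t$, and set $\rho_t=-f_t'(X_t)/f_t(X_t)-X_t$, which vanishes for Gaussian coordinates.

For $\phi\in C_c^\infty$ we have $\nabla\phi(S)=V\nabla_X\{\phi(VX)\}$. Integration by parts gives $\mathrm E\nabla\phi(S)=\mathrm E[\phi(S)(S+V\rho)]$. The density $q$ of $S$ therefore satisfies $-\nabla\log q(S)=S+V\,\mathrm E[\rho\mid S]$, and
$$\mathcal J(S)\le\sum_t\mathrm E\big(\mathrm E[\rho_t\mid S]\big)^2 .$$

Fix a non-Gaussian coordinate $t$ and put $p=|v_t|^2$. Since $C_c^\infty$ is dense in $L^2$ of the law of $S$, it suffices to show that
$$|\mathrm E\rho_t\phi(S)|\le Cp^{k/2}\qquad\text{for all }\phi\in C_c^\infty\text{ with }\mathrm E\phi(S)^2\le1.\tag{7}$$
For $p>1/2$ this follows from $\mathrm E\rho_t^2<\infty$. Assume $p\le1/2$, and let $\Phi(x)=\mathrm E[\phi(S)\mid X_t=x]$.

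*Using the matching moments.* Write $\rho_t=\rho(X_t)$, so that $\rho f=-f'-xf$. For $0\le j<k$,
$$\mathrm E\rho_tX_t^j=j\,\mathrm EX_t^{j-1}-\mathrm EX_t^{j+1}=0,$$
because the first $k$ moments are Gaussian. Taylor's formula at zero and Fubini's theorem give
$$\mathrm E\rho_t\phi(S)=\int\Upsilon(y)\Phi^{(k)}(y)\,dy,\qquad\Upsilon(y)=\int_y^\infty\frac{(x-y)^{k-1}}{(k-1)!}\rho(x)f(x)\,dx\quad(y>0).$$
For $y<0$, $\Upsilon(y)$ is minus the corresponding integral over $(-\infty,y)$.

One integration by parts gives $|\Upsilon(y)|\le C\int_y^\infty(1+x)^kf(x)\,dx$ for $y>0$. In the monotone tail, $f(x)\le\sqrt{f(y)f(x)}$ for $x\ge y$. By Cauchy–Schwarz,
$$\frac{\Upsilon(y)^2}{f(y)}\le C\,\mathrm E(1+|X_t|)^{2k+3}\int_y^\infty(1+x)^{-3}dx\le\frac C{(1+y)^2}.$$
The left tail is handled in the same way, and $f$ is bounded below on compact sets. Hence $\int\Upsilon^2/f<\infty$.

*Moving the derivatives to the other coordinates.* Define $\xi=(V^\top v_t-p\,\mathbf e_t)/(1-p)$. From $VV^\top=I$ we get
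$$\xi_t=0,\qquad V\xi=v_t,\qquad|\xi|^2=\frac p{1-p}\le2p .$$
Differentiating $\phi(VX)$ in $X_t$ is thus the same as differentiating it along $\xi$, a direction that leaves $X_t$ fixed.

Each $f_j^{(n)}$ with $n\le k$ is integrable, so we may integrate by parts $k$ times in the other coordinates. This gives $\Phi^{(k)}(x)=(-1)^k\mathrm E[\phi(S)\,\Xi\mid X_t=x]$, where
$$\Xi=\sum_{\substack{(n_j)_{j\ne t}\\ \sum n_j=k}}\ \frac{k!}{\prod_j n_j!}\prod_{j\neq t}\xi_j^{n_j}\frac{f_j^{(n_j)}}{f_j}(X_j)$$
is independent of $X_t$.

Each factor with $n_j\ge1$ has mean zero and finite variance. Terms with different supports $J=\{j:n_j\ge1\}$ are therefore orthogonal. A given support carries at most $2^k$ terms, each with $L^2$ norm at most $C|\xi|^{k-|J|}\prod_{j\in J}|\xi_j|$. Since $\sum_{|J|=l}\prod_{j\in J}\xi_j^2\le|\xi|^{2l}$, we obtain $\mathrm E\,\Xi^2\le C|\xi|^{2k}\le Cp^k$.

It follows that $\int(\Phi^{(k)})^2f\le\mathrm E\,\Xi^2\cdot\mathrm E\phi(S)^2\le Cp^k$. Cauchy–Schwarz with $\int\Upsilon^2/f<\infty$ proves (7). ∎

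**Lemma B.2 (Filter coefficients).** *Let $\beta>0$ and $m\ge2$.*

*(a) The coefficients of $n_\beta$ are positive, sum to one, and exceed $c/m$ for $m\le\ell\le2m$. Moreover, $\|n_\beta\|_2^2\le C/m$ if $\beta>1/2$, and $\|n_\beta\|_\infty\le C/m$ if $\beta\ge1$.*

*(b) The sequences $\psi_i$, $n_\beta$, $j_\beta$ and $(1-w)^\beta$ are tame, and so is a product of two tame sequences.*

*(c) If $h=m^{1/2}n_2\gamma$ with $\gamma$ tame, then $\|h\|_1\le Cm^{1/2}$, $\|h\|_2\le C$, $\|h\|_\infty\le Cm^{-1/2}$ and $\sum_{\ell\ge T/2}h_\ell^2\le C/K$.*

*Proof.* The coefficients of $(1-z)^{-\beta}$ are of exact order $(1+\ell)^{\beta-1}$. Those of $n_\beta$ are therefore of exact order $m^{-\beta}(1+\ell)^{\beta-1}\varrho^\ell$, and $n_\beta(1)=1$. This proves (a) and the tameness of $n_\beta$ and $j_\beta$. The filters $\psi_i$ are tame by Assumption 1(i).

Write $(1-w)^\beta=\sum_j\pi_jw^j$ with $|\pi_j|\le C(1+j)^{-1-\beta}$. Each $w^j$ has $\ell^1$ norm one. Its coefficient at lag $\ell\ge1$ is $(j/\ell)\Pr(\operatorname{Bin}(\ell,1/m)=j)$. So $(1-w)^\beta$ is tame. For products, use $\ell=j+(\ell-j)$ in the convolution.

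In (c), the first three bounds follow from (a) and Young's inequality. The last follows from $|h_\ell|\le Cm^{1/2}/\ell$, which holds because $n_2\gamma$ is tame. ∎

**Lemma B.3 (Leverage and short-run dynamics).** *Let $\psi$ satisfy Assumption 1(i). Put $\Psi=\mathcal T(\psi)$, $\Sigma=I+A\Psi\Psi^\top A^\top$ and $\Sigma_*=I+AA^\top$.*

*(a) $|\Sigma^{-1/2}A\Psi\mathbf e_t|^2\le C/m$ for all $t$.*

*(b) The matrix $E=\Sigma_*^{-1/2}(\Sigma-\Sigma_*)\Sigma_*^{-1/2}$ satisfies $\|E\|\le C/m$ and $\|E\|_F^2\le C(Tm^{-4\min\{1,d\}}+m^{-2})$.*

*Proof.* Put $q=1-(1-w)^d=-\sum_{j\ge1}\pi_jw^j$. Then $\|q\|_2\le C\|w\|_2\le Cm^{-1/2}$, and $|q|\le C|w|$ on the unit circle. We have
$$A\Psi=A\Psi\,\mathcal T(q)+c_0^{-1}\mathcal T(\psi n_d).\tag{8}$$
Both $\Sigma^{-1/2}A\Psi$ and $\Sigma^{-1/2}$ are contractions. Hence $|\Sigma^{-1/2}A\Psi\mathbf e_t|\le\|q\|_2+C\|n_d\|_2\le Cm^{-1/2}$, which is (a).

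For (b), let $V_*=\Sigma_*^{-1/2}A$, $L=\mathcal T(z)$ and $\Delta=I-L$. On the unit circle, $|1-z|\le2|1-\varrho z|$ and $1/m\le|1-\varrho z|\le2$. So $|(1-z)w|\le2/m$ and $|(1-z)n_d|\le Cm^{-\min\{1,d\}}$. By (8) and (a), both with $\psi=1$,
$$\|V_*\Delta\|\le Cm^{-\min\{1,d\}},\qquad|V_*\mathbf e_1|\le Cm^{-1/2}.\tag{9}$$

From $LL^\top=I-\mathbf e_1\mathbf e_1^\top$ we obtain
$$\Delta+\Delta^\top=\Delta\Delta^\top+\mathbf e_1\mathbf e_1^\top,\qquad\Delta=-L\Delta^\top+\mathbf e_1\mathbf e_1^\top.$$
Also $\Psi-I=\Delta\mathcal T(\psi^{[1]})=\mu\Delta+\Delta\mathcal T(\psi^{[2]})\Delta$. Substituting these identities gives
$$\Psi\Psi^\top-I=\Delta B\Delta^\top+\mu\,\mathbf e_1\mathbf e_1^\top+\Delta v\,\mathbf e_1^\top+\mathbf e_1v^\top\Delta^\top$$
with $\|B\|+|v|\le C$.

Now $E=V_*(\Psi\Psi^\top-I)V_*^\top$. By (9), the first term contributes at most $Cm^{-2\min\{1,d\}}\le C/m$ in spectral norm, and at most $\sqrt T\,Cm^{-2\min\{1,d\}}$ in Frobenius norm. The other three terms have rank one and norm $O(1/m)$. ∎

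**Lemma B.4 (Sample cumulants).** *Suppose Assumptions 1 and 3(i) hold. Let $\mathbf v_t=(\zeta_t,\,Q^\top\tilde u_t,\,N^{-1/2}\tilde u_t)$. Let $\mathbf v_t^\circ$ be the same vector with the filters $h_i$ and $a$ cut off at lags $\ge T/2$, which is stationary for $t>T/2$. For $2\le j\le r$, the $j$th cumulant tensor of $\mathbf v_t^\circ$ has bounded Frobenius norm, and the $j$th sample cumulant tensor of $\mathbf v_t$ lies within $O_p(K^{-1/2})$ of it in that norm. This remains true after any data-dependent linear map of norm $O_p(1)$ is applied to both tensors.*

*Proof.* Each coordinate of $(\zeta_t,Q^\top\tilde u_t,\tilde u_t)$ is a linear combination of independent variables with bounded $2r$th moments. By the Marcinkiewicz–Zygmund inequality, its $L^{2r}$ norm is at most $C$ times the $\ell^2$ norm of its coefficients. Lemma B.2(c) and $\sum_j\|C_j\|\le C$ then give three facts:

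- each coordinate has $L^{2r}$ norm at most $C$;
- cutting off the filter changes it by at most $CK^{-1/2}$ in $L^{2r}$;
- resampling $(\eta_{t-\ell},\varepsilon_{t-\ell})$ changes the cut-off coordinate by at most $\vartheta_\ell$ in $L^{2r}$, where $\sum_\ell\vartheta_\ell\le Cm^{1/2}$.

The third bound is a physical dependence measure in the sense of Wu (2005).

Consider the time average of a product of at most $r$ coordinates. By Hölder's inequality, cutting off the filters changes it by $O(K^{-1/2})$ in $L^2$. Let $\vartheta_\ell$ now be summed over the coordinates in the product. The Efron–Stein inequality and Young's inequality bound the variance of the cut-off average by
$$CT^{-2}\sum_{k}\Big(\sum_{T/2<t\le T}\vartheta_{t-k}\Big)^2\le CT^{-1}\Big(\sum_\ell\vartheta_\ell\Big)^2\le C/K .$$

The coordinates enter $\mathbf v_t$ with weights $1$ or $N^{-1/2}$, whose squares sum to $2s+1$. Summing over entries shows that the sample moment tensors of orders up to $r$ lie within $O_p(K^{-1/2})$ of the moment tensors of $\mathbf v_t^\circ$, and that the latter are bounded.

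A cumulant tensor is a fixed linear combination of permuted tensor products of moment tensors. This map is Lipschitz on Frobenius-bounded sets, with a constant that does not depend on the dimension. Finally, a linear map of norm $\lambda$ multiplies the Frobenius norm of an order-$j$ tensor by at most $\lambda^j$. ∎
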